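# Fundamental Limits of Federated Learning with Few Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device powered by ambient energy may be able to take part in training only a few times. We determine the best training loss that any algorithm can reach under this restriction, for convex Lipschitz losses in high dimension. Suppose client $i$ has weight $p_i$ and harvests $k_i$ energy units in $K$ rounds, each paying for one subgradient. Up to logarithmic factors, the minimax error is $\varepsilon+K^{-1/2}$, where $\sum_i k_i^{-1}(p_i/\varepsilon)^{2-2^{-k_i}}=1$. For clients with equal weights and cycles, we also determine to within one unit the energy needed when a unit pays for several local steps, and we find the optimal trade-off between training and test error. In particular, every one-pass first-order learner with optimal test error must underfit on some problem.

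## I. Introduction

Training on harvested energy could reduce the environmental cost of machine learning. Güler and Yener [1] introduced this idea in federated learning, where a server trains a model on data that stays with remote clients. They left open the fundamental performance limits of such systems and the dependence of these limits on the energy renewal processes.

In the scheme of [1], client $i$ picks one random round in each renewal cycle of $E_i$ rounds and scales its update by $E_i$. The unbiasedness argument [1, Lemma 1] uses the marginal participation probability $1/E_i$. Given the past, however, a client that has spent its energy participates with probability zero, and the current model depends on that past. We ask whether some other algorithm can remove the resulting bias at no cost. The question is most pressing in large networks, where each device participates once or twice.

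Prior work on intermittent availability has mostly considered smooth losses [2], [3], [4]. Lower bounds for finite sums usually count the total number of queries [5]. In contrast, we limit the queries to each client and do not assume smoothness.

The closest work concerns stochastic gradient descent (SGD) without replacement. For $k$ passes over $N$ Lipschitz losses, the best bound we know of is $O(N^{-1/4}k^{-1/2})$ [6], [7]. Koren et al. [6] showed that one-pass SGD can have optimal test error and constant training error (see also [8]). Their lower bounds are specific to SGD. For general algorithms, the available lower bound is the classical $\Omega((Nk)^{-1/2})$, as discussed in [7].

We prove three results, whose converses hold for all randomized algorithms, with adaptive scheduling and unlimited batteries. Theorem 1 gives the minimax error for every weight and energy profile. For $N$ equal clients with $1,2,3,\ldots$ units, the error is $N^{-1/3},N^{-3/7},N^{-7/15},\ldots$. Theorem 2 shows that with $T$ local steps per unit, about $\log_2(\log N/\log T)$ units are necessary and sufficient for error $N^{-1/2}$. Theorem 3 shows that insisting on optimal test error costs one unit of energy in training error.

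Our hard instance builds on three known ideas: coordinates indexed by sets of samples [9], recording past samples in the iterate [6], and random rotation [5]. The new difficulty is that a general algorithm can alter or duplicate the record. The instance has very large dimension, and we make no claim for dimension polynomial in $N$.

## II. Problem Formulation

### A. Federated Learning Setup

There are $N$ clients with weights $p_i>0$ summing to one. The goal is to minimize
$$F(w)=\sum_{i=1}^N p_iF_i(w)$$
over the unit ball $\mathcal W\subset\mathbb R^d$. A *query* to client $i$ at $w\in\mathcal W$ returns $F_i(w)$ and a subgradient $g_i(w)$. The map $g_i$ is fixed in advance and has no memory. We write $\Pi$ for projection onto $\mathcal W$.

### B. Energy Profile of the Clients

Training has global rounds $0,\ldots,K-1$. As in [1], client $i$ receives one energy unit at rounds $0,E_i,2E_i,\ldots$, and $k_i=K/E_i$ is a positive integer. Unspent units may be stored.

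A client can participate at most once per round. A participation costs one unit and allows $T$ adaptive queries, whose answers are shared at the end of the round. An algorithm is any randomized rule for choosing the participants, the queries and an output $\hat w\in\mathcal W$.

**Main Problem.** Determine
$$\mathcal E^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{(F_i,g_i)}\ \mathbb E\Big[F(\hat w)-\min_{\mathcal W}F\Big],$$
where the losses satisfy Assumption 1 below.

The answer involves the exponents
$$q_k=2-2^{-k},\qquad a_k=1-\frac1{q_k}=\frac{2^k-1}{2^{k+1}-1},$$
and the unique $\varepsilon>0$ satisfying
$$\sum_{i=1}^N\frac1{k_i}\Big(\frac{p_i}{\varepsilon}\Big)^{q_{k_i}}=1.\tag{1}$$

## III. Federated Learning with Few Energy Arrivals

We use two procedures.

> **Algorithm 1: Scheduling by past participation.**
> Train in the last $K'$ rounds, with $B_i$ units stored at client $i$. The parameters are rates $\lambda_{i,b}\in(0,K']$, factors $\theta_b\in[0,1]$ (equal to one unless stated otherwise), and a step size $\eta$. Set $w_0=0$. For $t=0,\ldots,K'-1$:
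> 1. A client with $b<B_i$ past participations participates with probability $\lambda_{i,b}/K'$, independently of the others.
> 2. Each participant sends $G_i=\theta_b(K'/\lambda_{i,b})\,g_i(w_t)$.
> 3. The server sets $w_{t+1}=\Pi(w_t-\eta\sum_i p_iG_i)$, summing over participants.
>
> Output the average of $w_0,\ldots,w_{K'-1}$.

> **Algorithm 2: Local training with restarts** (for $p_i=1/N$ and $E_i=E\ge N$).
> Start from $0$. In cycle $j=1,\ldots,K/E$:
> 1. The clients participate one per round, in a fresh uniformly random order.
> 2. Each takes $T$ projected subgradient steps of size $\eta_j/T$ from the global model. The result becomes the global model.
> 3. At the end of the cycle, the server replaces the global model by the average of the $N$ models it sent out.

### A. Client scheduling

In Algorithm 1, an energy-poor client uses $\lambda_{i,b}=y_i^{2^b}$ for some $y_i\le1$, so it squares its rate after each participation. The variance then stays of order $1/y_i$, while the probability of running out of energy is at most $y_i^{2^{k_i}-1}$. Algorithm 2 keeps the once-per-cycle participation of [1] and needs only a unit battery.

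### B. Local training

Algorithm 1 uses one query per participation and scales it by the inverse *conditional* participation probability. In Algorithm 2, the $T$ small steps keep the model close to a stable virtual sequence.

### C. Global model update

In both procedures, the server keeps only a model and a running average. The restarts in Algorithm 2 are a form of iterative localization [10], with step sizes that decay doubly exponentially.

## IV. Convergence Analysis

**Assumption 1.** (Convexity and bounded subgradients) Each $F_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

This keeps the gradient bound of [1] and drops its smoothness and strong convexity assumptions. Below, $c>0$ denotes an absolute constant that may change between occurrences. We use two published facts.

*Fact A* [11], [12]. Given $h$ and $Q$, in sufficiently high dimension, every randomized algorithm making $h$ successive batches of at most $Q$ queries has expected error at least $c/\sqrt h$ on some convex $1$-Lipschitz function over $\mathcal W$.

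*Fact B* [6, Section 3]. If $F_1,\ldots,F_n$ are i.i.d., satisfy Assumption 1, and $z$ minimizes their mean over $\mathcal W$, then $\mathbb E[\sum_iF_i(z)-\min_{\mathcal W}\sum_iF_i]\le8\sqrt n$.

We first analyze the two algorithms.

**Lemma 1.** (Bias and variance of client scheduling) *In Algorithm 1, let $b_i(t)$ count the participations of client $i$ before step $t$. Then*
$$P[b_i(t)\ge b]\le\lambda_{i,0}\cdots\lambda_{i,b-1}/b!.\tag{2}$$
*Suppose that, for all $t$,*
$$\sum_ip_i^2\sum_{b<B_i}\frac{\theta_b^2P[b_i(t)=b]}{\lambda_{i,b}}\le V,\qquad\sum_ip_i\theta_{B_i}P[b_i(t)=B_i]\le\beta.$$
*With $\eta=(K'(1+K'V))^{-1/2}$, every $z\in\mathcal W$ satisfies*
$$\frac1{K'}\sum_t\mathbb E\sum_ip_i\theta_{b_i(t)}\big(F_i(w_t)-F_i(z)\big)\le\sqrt{1/K'+V}+2\beta.\tag{3}$$

*Proof.* A union bound over the $\binom{K'}b$ possible times of the first $b$ participations gives (2).

Let $G^{(t)}$ be the aggregate at step $t$. Its conditional mean is $\sum_{i:b_i(t)<B_i}p_i\theta_{b_i(t)}g_i(w_t)$, and independence gives $\mathbb E\|G^{(t)}\|^2\le1+K'V$. Expanding $\|w_{t+1}-z\|^2$ and summing,
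$$\frac1{K'}\sum_t\mathbb E\langle G^{(t)},w_t-z\rangle\le\frac1{2\eta K'}+\frac\eta2(1+K'V)=\sqrt{1/K'+V}.$$
By convexity, this bounds the terms of (3) with $b_i(t)<B_i$. The other terms contribute at most $2\beta$. ∎

**Lemma 2.** (One energy cycle) *Let a cycle of Algorithm 2 start at $w_0$, use step size $\eta$, and end at $\bar w$. There is a random $\bar u\in\mathcal W$ such that $\|\bar w-\bar u\|\le\eta\sqrt{8N/T}$ always, and for every $z\in\mathcal W$,*
$$\mathbb EF(\bar u)\le F(z)+\frac{\|w_0-z\|^2}{2\eta N}+3\eta.$$

*Proof.* Let $h=\eta/T$. Define a virtual sequence from $w_0$, with the same order $\pi$, by replacing each local step with the proximal step
$$u'=\arg\min_{v\in\mathcal W}\ F_i(v)+\|v-u\|^2/(2h).$$
This step is nonexpansive and satisfies $u'=\Pi(u-hg')$ for some $g'\in\partial F_i(u')$. In particular, it moves by at most $h$.

Compare it with the actual step $w'=\Pi(w-hg)$. Monotonicity gives $\langle g-g',w-u'\rangle\ge0$, so $\langle g-g',w-u\rangle\ge-2h$ and
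$$\|w'-u'\|^2\le\|w-u\|^2+8h^2,$$
much as in [13]. Let $u_n$ be the virtual model after $n$ clients, and let $\bar u$ average $u_0,\ldots,u_{N-1}$. Summing over at most $NT$ steps proves the distance bound.

Each proximal step also satisfies $\|u'-z\|^2\le\|u-z\|^2-2h(F_i(u')-F_i(z))$. One participation moves the model by at most $\eta$, so
$$\sum_n\big(F_{\pi(n)}(u_{n-1})-F_{\pi(n)}(z)\big)\le\frac{\|w_0-z\|^2}{2\eta}+N\eta.$$
Exchanging positions $n$ and $n'$ of $\pi$ preserves its law and moves $u_{n-1}$ by at most $2\eta$. This is the coupling of [14]. Averaging over $n'$ gives $\mathbb EF(u_{n-1})\le\mathbb EF_{\pi(n)}(u_{n-1})+2\eta$, and convexity finishes the proof. ∎

**The hard instance.** We now construct losses for the converse. Progress towards their minimizer deposits a conserved mass in blocks of coordinates. Each block is unlocked by a record of recently queried clients, and its mass raises the loss of those clients. They can pass the mass on to new blocks, but only by participating again.

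Fix a finite set $\mathcal N$ of clients. At most $n$ of them will be queried, each in at most $k$ participations. Fix integers $\ell_1,\ldots,\ell_k\ge T$, put $\ell_{k+1}=1$, and fix $\delta>0$. Let $Q=nkT$. Choose an integer $R=O(\log 2Q)$ such that $R-1\ge2\log_2M$, where $M=2RQ$. Set
$$J_b=(R+1)\ell_b,\qquad\Lambda_b=\sqrt{J_b/J_{b+1}}.$$

*Blocks and tasks.* Each block has a *stage* in $\{1,\ldots,k+1\}$, a *rank* in $\{1,\ldots,R\}$, and an *owner*, which is a task. A block of rank $r>1$ has a *parent* of rank $r-1$ with the same owner. *Siblings* share their owner, rank and parent, if any. A *chain* consists of blocks of ranks $1,\ldots,R$, each the parent of the next.

Every task has a set of clients, called its *crew*. The *root* is a task of stage $0$ with crew $\mathcal N$. Each task of stage $b$ owns one chain of *blank* blocks of stage $b+1$. All other blocks are created below, and those of stage at most $k$ are themselves tasks.

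*Tokens.* A token is a sequence of at most $M+1$ entries. An entry consists of:

- a *label* $(o,t)$, where $o$ is a block of some stage $b$ and $0\le t\le J_b$;
- a *type*, which is $+$, $-$, or, if $o$ is a task, "mean";
- a *signer* in the crew of the owner of $o$;
- a sign $s\in\{\pm1\}$ and an index in $\{1,\ldots,M+1\}$.

A nonempty token inherits these attributes from its last entry. Deleting that entry gives its *predecessor*. A label $(o,t)$ is *available* at a token $\alpha$ if $\alpha$ opens $o$ and either $t=0$ or $(o,t-1)$ occurs in $\alpha$. An entry can be appended exactly when its label is available.

Opening is defined as follows. Every token opens the root, and a token that opens a task also opens that task's blank blocks. Next, suppose $(o,J_b)$ occurs in $\alpha$, where $o$ has stage $b$ and rank $r$. Let $\alpha_t$ be the shortest prefix of $\alpha$ containing $(o,t)$. Then $\alpha$ opens blocks $o_r,\ldots,o_R$ with the stage and owner of $o$:

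- $o_j$ has rank $j$ and is identified by its *name* $\alpha_{j\ell_b}$;
- $o_r$ is a sibling of $o$, and $o_j$ has parent $o_{j-1}$ for $j>r$;
- the *segment* of $o_j$ is $\{\alpha_t:(j-1)\ell_b<t\le j\ell_b\}$, and its crew is the set of signers of these tokens.

A name determines all attributes of its block. Induction on token length therefore defines finitely many tokens and blocks. They have two properties.

**(P1)** A token that opens a block also opens its owner, its parent if the rank exceeds $1$, and a child if the rank is below $R$. This follows by induction.

**(P2)** Blocks with intersecting segments are siblings, because any token in a segment determines the block's owner, rank and parent.

*Losses.* Take orthonormal vectors $w^*$, $e_\nu$ for each nonempty token $\nu$, and $v_{o,1},\ldots,v_{o,2J_b}$ for each block $o$ of stage $b$. Call their span $\mathbb R^D$. For a token $\nu$ with label $(o,t)$, define
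$$\xi_\nu=\pm v_{o,J_b+t}\ \text{ for type }\pm,\qquad\xi_\nu=\frac{\Lambda_b}{J_b+t}\sum_{j\le J_b+t}v_{o,j}\ \text{ for type mean}.$$
If $\nu$ has predecessor $\alpha$ and sign $s$, set
$$\sigma_\nu(w)=\langle\xi_\nu+e_\nu,w\rangle+\begin{cases}s\langle e_\alpha,w\rangle,&\alpha\ne\emptyset,\\ \delta,&\alpha=\emptyset.\end{cases}$$

Consider a task $\tau$ and a client $i$ in its crew, and use only tokens signed by $i$.

- A *plus path* is a sum of $R$ functions $\sigma_\nu$ of type $+$, one labelled by each block of a chain owned by $\tau$. A *minus path* is defined likewise.
- A *head* is a function $\sigma_\nu$ of type mean labelled by $\tau$. The root instead has the single head $(1-\langle w^*,w\rangle)/\sqrt{J_1}$.
- A *piece* of $\tau$ is a minus path added to either a head or a plus path.

Let $f_i$ be the maximum of all these pieces, over all tasks whose crew contains $i$. Since $\|\xi_\nu\|\le1$, the function $f_i$ is convex and $6R$-Lipschitz. Also $f_i(w^*)\le2R\delta$.

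Let $\mathcal K$ be a prefix-closed set of tokens with at most $M$ nonempty members, and consider
$$w=c_*w^*+\sum_{\nu\in\mathcal K\setminus\{\emptyset\}}c_\nu\nabla\sigma_\nu.\tag{4}$$
A token is *active* if it is empty or is a prefix of some $\nu$ with $c_\nu\ne0$. A label is *licensed* if it is available at an active token. A block or task is *licensed* if an active token opens it. Write
$$X_o=\sum_j\langle v_{o,j},w\rangle,\qquad H_\tau=\min_{i\in\mathrm{crew}(\tau)}f_i(w),$$
and let $\tau'$ be the blank block of rank $1$ owned by $\tau$.

**Lemma 3.** (Records cannot be forged) *At a point (4), $f_i(w)>0$ for all $i$, and every token in a maximal piece has its predecessor in $\mathcal K$. Each licensed task $\tau$ of stage $b$ satisfies*
$$X_{\tau'}\le2J_{b+1}H_\tau,\qquad\Lambda_bX_\tau\le2J_bH_\tau.\tag{5}$$
*For the root, the second inequality is replaced by $1-\langle w^*,w\rangle\le\sqrt{J_1}H_\tau$.*

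*Proof.* We begin with four observations.

(a) For a licensed label and any permitted type and signer, some token has $\sigma_\nu(w)>\langle\xi_\nu,w\rangle$. To see this, take a maximal active token $\alpha$ at which the label is available. Either $\alpha=\emptyset$, or $\langle e_\alpha,w\rangle=c_\alpha\ne0$. Append an entry whose sign makes the last term of $\sigma_\nu$ positive. Choose its index so that $\nu\notin\mathcal K$, which gives $\langle e_\nu,w\rangle=0$.

(b) If the predecessor of $\nu$ is inactive, then $\sigma_\nu(w)=\langle\xi_\nu,w\rangle$. Indeed, the predecessor and all its extensions have coefficient zero. This applies to every token with an unlicensed label.

(c) The coordinate $\langle v_{o,j},w\rangle$ vanishes unless an active token contains some $(o,t)$ with $J_b+t\ge j$. So all coordinates of an unlicensed block vanish. Call a licensed block $o$ *unfinished* if $(o,J_b)$ occurs in no active token. In that case, let $t(o)$ be the least $t$ for which $(o,t)$ occurs in none. The labels with $t\le t(o)$ are licensed, and the coordinates with $j\ge J_b+t(o)$ vanish. All labels of a finished block are licensed.

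(d) Every nonempty family of all licensed siblings contains an unfinished block. Take one with the longest name, counting blank names as empty. If it were finished, an active token would open a sibling with a longer name. By (a) and (c), an unfinished block has tokens of positive value of both types $\pm$. Passing to a licensed child by (P1) and repeating, we can complete a path from this rank downwards using only tokens of positive value.

Applying (d) to the root gives $f_i(w)>0$. Now consider a maximal piece. Its task is licensed, since otherwise its value would be zero by (P1), (b) and (c).

Suppose one of its paths contains an unlicensed block. The part of the path from the first such block downwards has value zero. That block has a licensed sibling by (P1), so (d) gives a better path, a contradiction. An unlicensed label $(o,t)$ on a licensed block of a path also has value zero, and $(o,t(o))$ improves it.

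A head with unlicensed label $(\tau,t)$ has value $\Lambda_bX_\tau/(J_b+t)$. If $X_\tau>0$, the label $(\tau,t(\tau))$ improves it. Otherwise, a plus path from (d) does.

Thus all labels of the piece are licensed. By (a) and (b), all its predecessors are active, and so belong to $\mathcal K$.

For (5), use a minus path of positive value. Adding the root head, or a head with the largest licensed $t$, gives the second inequality. For the first, a blank block has no tokens of type mean, so only its last $J_{b+1}+1$ coordinates can be nonzero. If $X_{\tau'}>0$, one of them is at least $X_{\tau'}/(2J_{b+1})$, and its label is licensed. Start a plus path there and complete it by (d). ∎

We next hide the coordinates. Let $O$ be a uniformly random orthogonal $d\times d$ matrix, let $U$ be its first $D$ columns, and put
$$F_i(x)=f_i(U^\top x)/(6R).$$
A query returns the gradient of one maximal piece, with any fixed rule for ties. We order the participations within each round, so that each participation occupies at most $T$ consecutive queries. Let $g^{(j)}\in\mathbb R^D$ be the gradient of the $j$th returned piece.

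**Lemma 4.** (Arbitrary algorithms) *For every $\zeta>0$, there is a dimension $d$ in which, for every algorithm, the following hold together with probability at least $1/2$.*

1. *$U^\top\hat w$ is within $\zeta$ of the span of the $g^{(j)}$.*
2. *The returned tokens, together with $\emptyset$, form a prefix-closed set.*
3. *No returned piece belongs to a task of stage $k$.*

*Proof.* For each $\mathcal K$, the points (4) of norm at most $2$ form a compact set. On it, Lemma 3 puts every piece with a predecessor outside $\mathcal K$ strictly below the maximum. There are finitely many pieces and sets $\mathcal K$. After decreasing $\zeta\le1$, the same therefore holds within distance $\zeta$ of each such set.

Identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$, and let $P$ project onto it. Treat the output as one more query point. After query $x_j$, reveal $z_j=O^\top x_j$ and $Og^{(j)}$, which determine the answer.

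Given this history, $O$ is uniform subject to its known action on $\mathcal V_j=\mathrm{span}\{z_l,g^{(l)}:l\le j\}$. So the normalized component $\omega_{j+1}$ of $z_{j+1}$ orthogonal to $\mathcal V_j$ is either zero or uniform on the unit sphere of $\mathcal V_j^\perp$. The nonzero $\omega_j$ are orthonormal, and $\mathbb E\|P\omega_j\|^2\le D/(d-2Q)$. For large $d$, Markov's inequality gives
$$\sum_j\|P\omega_j\|^2\le\zeta^2/4$$
with probability at least $1/2$.

On this event, write $z_{j+1}=w+\omega$, where $w\in\mathrm{span}\{g^{(l)}:l\le j\}$ and $\omega$ is in the span of the $\omega_l$. Then $\|P\omega\|\le\zeta\|\omega\|/2$ and $\|(I-P)\omega\|\le1$. Hence $\|\omega\|\le2$, $\|Pz_{j+1}-w\|\le\zeta$ and $\|w\|\le2$. This proves part 1.

Each query returns at most $2R$ tokens, so at most $M$ are returned in all. By induction and the first paragraph, every token is first returned strictly after its predecessor, when that is nonempty. This proves part 2.

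Suppose client $i$ returns a piece of a task of stage $k$. This piece contains a token $\nu_{k+1}$ signed by $i$ whose label has stage $k+1$. Given such a token $\nu_{b+1}$ of stage $b+1\ge2$, its predecessor opens a task of stage $b$ whose crew contains $i$. So some token $\nu_b$ in that task's segment is signed by $i$ and is a prefix of $\nu_{b+1}$.

Segments end by index $R\ell_b$, whereas opening requires index $(R+1)\ell_b$. Thus $\nu_{b+1}$ is more than $\ell_b\ge T$ entries longer than $\nu_b$. The tokens $\nu_1,\ldots,\nu_{k+1}$ were therefore first returned by client $i$ more than $T$ queries apart. This requires $k+1$ participations, a contradiction. ∎

For $\mathcal S\subseteq\mathcal N$, let $\Delta_{\mathcal S}$ be the excess of $|\mathcal S|^{-1}\sum_{i\in\mathcal S}F_i(\hat w)$ over its minimum on $\mathcal W$.

**Lemma 5.** (Unavoidable bias) *Let $\mathcal C\subseteq\mathcal N$ be the $n$ clients that may be queried. For small enough $\delta$ and large enough $d$, every algorithm satisfies, with probability at least $1/2$,*
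$$\sqrt{\ell_1}\,\Delta_{\mathcal N}+nT\max_{1\le b\le k}\frac{\sqrt{\ell_{b+1}}}{\ell_b}\,\Delta_{\mathcal C}\ \ge\ \frac c{4^kR^{5/2}}.\tag{6}$$
*In particular, for $n\ge T$ clients with equal weights and $k$ units each,*
$$\mathcal E^*\ge\frac{c\,(nT)^{-a_k}}{4^k\log^{5/2}(2nkT)}.\tag{7}$$

*Proof.* Work on the event of Lemma 4. Let $w=\sum_j\gamma_jg^{(j)}$ be within $\zeta$ of $U^\top\hat w$. Expanding the pieces writes $w$ in the form (4).

*Conservation of mass.* Define the mass $m_o$ as the sum of $c_\nu$ over tokens of type $+$ labelled by $o$, minus the same sum for type $-$. A block of nonzero mass is licensed. Since paths follow chains, a block of rank below $R$ has the same mass as its children together.

For a task $\tau$, let $\mu_\tau$ be the total mass of its non-blank blocks of rank $1$. Let $A_\tau$ be the sum of $\gamma_j$ over its returned pieces that have a head. In the other pieces the two paths contribute opposite masses, so
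$$m_{\tau'}+\mu_\tau=-A_\tau.$$
Also $X_{\tau'}=m_{\tau'}$, and $X_\tau=m_\tau+\Lambda_bA_\tau$ when $\tau$ has stage $b\ge1$. For licensed $\tau$, (5) then gives
$$\frac{m_\tau}{\sqrt{J_b}}\le4\sqrt{J_{b+1}}\,H_\tau+\frac{\mu_\tau}{\sqrt{J_{b+1}}}.\tag{8}$$
For the root, $\langle w^*,w\rangle=-A_\tau/\sqrt{J_1}$, so (8) holds with $b=0$ and left side $1$.

*Selecting disjoint segments.* Suppose $\mu_\tau>0$. Draw a random chain of non-blank blocks owned by $\tau$, choosing at each rank with probability proportional to the positive part of the mass. By induction, a block $o$ of positive mass is visited with probability at most $m_o/\mu_\tau$.

Mark one most likely child of each block. A step to an unmarked child has conditional probability at most $1/2$. So the expected number of such steps is at most the entropy of the chain. This entropy is at most $\log_2M\le(R-1)/2$, since at most $M$ blocks have nonzero mass. Hence at some rank the chain is on a marked child with probability at least $1/2$.

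We obtain a set $\mathcal G_\tau$ of non-blank blocks of positive mass, no two of them siblings, with total mass at least $\mu_\tau/2$. If $\mu_\tau\le0$, set $\mathcal G_\tau=\emptyset$.

*Summing over stages.* Let $\mathcal F_0$ contain only the root, and let $\mathcal F_{b+1}=\bigcup_{\tau\in\mathcal F_b}\mathcal G_\tau$. Put $Z_0=1$ and $Z_b=\sum_{o\in\mathcal F_b}m_o/\sqrt{J_b}$. Part 3 of Lemma 4 gives $Z_{k+1}=0$, and (8) gives
$$Z_b\le4\sqrt{J_{b+1}}\sum_{\tau\in\mathcal F_b}H_\tau+2Z_{b+1}.$$
For $b\ge1$, the segments of the blocks in $\mathcal F_b$ are disjoint by (P2). Each consists of $\ell_b$ returned tokens, and a client signs at most $2RkT$ returned tokens. Since $f_i(w)>0$,
$$\ell_b\sum_{\tau\in\mathcal F_b}H_\tau\le2RkT\sum_{i\in\mathcal C}f_i(w).$$
Iterating,
$$1\le4\sqrt{J_1}\min_{i\in\mathcal N}f_i(w)+8RkT\sum_{b=1}^k2^b\frac{\sqrt{J_{b+1}}}{\ell_b}\sum_{i\in\mathcal C}f_i(w).$$
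Finally, $f_i(w)/(6R)\le F_i(\hat w)-F_i(Uw^*)+\zeta+\delta$. Taking $\delta$ and $\zeta$ small proves (6).

For (7), take $\mathcal N=\mathcal C$ and $\ell_b=\lceil(nT)^{(2-2^{b-k})/q_k}\rceil$. Then $\ell_b\ge\sqrt{nT}\ge T$ for $b\le k$, and both coefficients in (6) are at most $\sqrt2\,(nT)^{a_k}$. Some fixed $U$ gives at least the average error. ∎

We can now state the main results.

**Theorem 1.** (Every energy profile) *Let $T=1$ and $L=44+\lceil\log_2(NK)\rceil$. For all weights and renewal cycles, with $\varepsilon$ as in (1),*
$$L^{-O(1)}\big(\varepsilon+K^{-1/2}\big)\le\mathcal E^*\le O(L)\big(\varepsilon+K^{-1/2}\big).$$
*Algorithm 1 attains the upper bound.*

*Proof.* For achievability, let $K'=\lceil K/L\rceil$ and $\bar\varepsilon=L\varepsilon$.

A client with $k_i\le L$ has $E_i\ge K'$, so it can store $B_i=k_i$ units before training starts. By (1), the sum of $(p_i/\bar\varepsilon)^{q_{k_i}}$ over these clients is at most $1$. Set
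$$y_i=(p_i/\bar\varepsilon)^{2^{-k_i}}\le1,\qquad\lambda_{i,b}=y_i^{2^b}.$$
By (2), the contributions of client $i$ to $V$ and $\beta$ are at most
$$ep_i^2/y_i=e\bar\varepsilon^2(p_i/\bar\varepsilon)^{q_{k_i}}\qquad\text{and}\qquad p_iy_i^{2^{k_i}-1}=\bar\varepsilon\,(p_i/\bar\varepsilon)^{q_{k_i}}.$$

A client with $k_i>L$ can store $B_i=\lceil k_i/2\rceil$ units. It uses the constant rate $K'/E_i\le2k_i/L$. By (2), it runs out with probability at most $(4e/L)^{k_i/2}\le1/K$. Since $p_i/\varepsilon\le k_i$, its contribution to $V$ is at most
$$Lp_i^2/k_i\le2L\varepsilon^2k_i^{-1}(p_i/\varepsilon)^{q_{k_i}}.$$
Thus $V=O(L^2\varepsilon^2)$ and $\beta\le L\varepsilon+1/K$. Lemma 1 and convexity give the upper bound.

For the converse, giving all clients the same loss yields $c/\sqrt K$ by Fact A.

Clients with $p_i\le\varepsilon/(2N)$ contribute at most $1/2$ to (1). Group the others by the dyadic range of $p_i$ and by $k_i$. Use the exact value of $k_i$ if $k_i\le\log_2L$, and its dyadic range otherwise. There are $O(L^2)$ groups, so one contributes at least $c/L^2$. Let it have $n$ clients, smallest weight $p$ and smallest budget $k$.

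Give all other clients zero loss, and scale the losses in the group by $p/p_i$. The objective is then $np$ times an equally weighted average.

- If $k\le\log_2L$, then $pn^{1/q_k}\ge c\varepsilon/L^2$. Bound (7) gives error at least $L^{-O(1)}pn^{1-a_k}=L^{-O(1)}pn^{1/q_k}$.
- Otherwise, $(p_i/\varepsilon)^{q_{k_i}}\le2(p_i/\varepsilon)^2$ in the group, so $p\sqrt{n/k}\ge c\varepsilon/L$. The group answers at most $2nk$ queries, and Fact A gives error at least $cp\sqrt{n/k}$. ∎

**Theorem 2.** (Local steps) *Let $p_i=1/N$, $E_i=E\ge N$, $K=kE$ and $T\le N$. Then*
$$\frac{c\,(NT)^{-a_k}}{4^k\log^{5/2}(2NkT)}\le\mathcal E^*\le8\max\Big\{N^{-1/2},\ (NT)^{-\frac12+2^{-k-1}}\Big\}.$$
*Algorithm 2 attains the upper bound with unit batteries.*

*Proof.* The converse is (7). For achievability, set
$$y=\min\{(NT)^{-2^{-k-1}},T^{-1/2}\},\qquad\rho_j=2^{-j}y^{2^j-1},\qquad\eta_j=\rho_j\sqrt{T/(8N)}.$$
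Apply Lemma 2 conditionally on the past. In the first cycle, take $z$ to be a minimizer. In each later cycle, take $z$ to be the preceding $\bar u$. Cycle $j$ then starts within $\rho_{j-1}$ of $z$, so the expected error is at most
$$\sum_{j=1}^k\Big(\frac{\rho_{j-1}^2}{2\eta_jN}+3\eta_j\Big)+\rho_k\le\frac{4\sqrt2}{y\sqrt{NT}}+3y\sqrt{\frac T{8N}}+\frac{y^{2^k-1}}2.$$
Substituting $y$ proves the claim. ∎

The exponents in Theorem 2 differ, but $\frac12-2^{-k-2}>a_k$. So for target errors of at least $N^{-1/2}$, Algorithm 2 with $k+1$ units matches, up to logarithmic factors, whatever any algorithm achieves with $k$.

Finally, suppose the losses are i.i.d. with mean $\bar F$. The *test error* is $\mathbb E[\bar F(\hat w)-\min_{\mathcal W}\bar F]$, and the *training error* is $\mathbb E[F(\hat w)-\min_{\mathcal W}F]$.

**Theorem 3.** (Training versus test error) *Fix $k\ge1$. Let $T=1$, $p_i=1/N$, $E_i=E\ge N$ and $K=kE$. For an integer $\ell$ with $N^{2a_k}\le\ell\le N/4$, put $\psi=\ell^{1-a_{k-1}}/N$.*

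1. *Algorithm 1 achieves test error $O(\ell^{-1/2})$ and training error $O(\psi)$ simultaneously.*
2. *In sufficiently high dimension, for every algorithm there is a distribution on which the test error is $\Omega(\ell^{-1/2}/\log^{5/2}N)$ or the training error is $\Omega(\psi/\log^{5/2}N)$.*

*Proof.* For part 1, take $K'=E$, $B_i=k$, $\lambda_{i,0}=\ell/N$ and $\theta_0=1$. For $b\ge1$, take
$$\lambda_{i,b}=\ell^{-2^{b-1}/(2^k-1)},\qquad\theta_b=\theta:=\ell^{-1/2}/\psi.$$
The condition $\ell\ge N^{2a_k}$ is equivalent to $\theta\le1$. By (2), we may use $V=(1+e)/\ell$ and $\beta=\ell^{-1/2}$.

Let $z$ minimize $\bar F$. Inequality (3) reads $S_0+\theta S_1\le O(\ell^{-1/2})$, where $S_0$ collects the clients with $b_i(t)=0$ and $S_1$ collects the others.

The participation pattern is independent of the losses, and unused losses are independent of $w_t$. Hence $S_0\ge0$. By Chebyshev's inequality, at least half the clients remain unused except with probability $O(1/N)$. So the test error is at most $2S_0+O(1/N)$.

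At most $\ell$ clients are used in expectation, so Fact B gives $S_1\ge-8\sqrt\ell/N$. It follows that $S_0=O(\ell^{-1/2})$ and $S_1\le O(\psi)$. By Fact B again, the training error is at most $S_0+S_1+8/\sqrt N=O(\psi)$.

For part 2, draw the clients uniformly from a set $\mathcal N$ of size $N^2$. They are distinct with probability at least $1/2$. Apply (6) with $\ell_b=\lceil\ell^{(2-2^{b-k})/q_{k-1}}\rceil$. Its coefficients are $\sqrt\ell$ and at most $\sqrt2/\psi$. Taking expectations and fixing $U$ proves the claim. ∎

## V. Examples

We evaluate the bounds analytically and omit logarithmic factors.

**Equal cycles.** For equal weights, $T=1$ and $E\ge N$, Theorems 1 and 3 give the following training errors.

| Units per client | 1 | 2 | 3 |
|---|---|---|---|
| Earlier bound for shuffled SGD [6], [7] | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ |
| Minimax | $N^{-1/3}$ | $N^{-3/7}$ | $N^{-7/15}$ |
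| Minimax subject to test error $N^{-1/2}$ | $1$ | $N^{-1/3}$ | $N^{-3/7}$ |

The first entry of the last row shows that the underfitting found in [6] is shared by every statistically optimal learner that queries each sample once.

**Unequal cycles.** Suppose the weights are equal, $K\ge N$, a fraction $\phi$ of the clients has one unit, and the rest have at least $\log_2N$ units. The first group forces error $\phi^{2/3}N^{-1/3}$, while the remaining terms are at most $N^{-1/2}$. A fraction as small as $N^{-1/4}$ of energy-poor devices therefore determines the performance of the whole network.

**Local steps.** Let $T=N^{1/h}$ for a fixed $h\ge1$. By Theorem 2, error $N^{-1/2}$ requires $2^{k+1}-2\ge h$ and is achieved when $2^k-1\ge h$. Squaring the number of local steps saves about one participation.

## VI. Conclusion

For convex Lipschitz losses, the bias caused by energy-depleted clients cannot be removed at no cost by any algorithm. We determined its cost for every periodic energy profile, up to logarithmic factors, and showed how it trades against local computation and test error. The exact exponent for $T>1$, and the limits in dimension polynomial in $N$, remain open.

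## References

[1] B. Güler and A. Yener, "Sustainable federated learning," arXiv:2102.11274, 2021.

[2] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[3] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," NeurIPS, 2022.

[4] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[5] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[6] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," NeurIPS, 2022.

[7] Z. Liu and Z. Zhou, "Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization," ICML, 2025.

[8] S. Vansover-Hager, T. Koren, and R. Livni, "Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization," arXiv:2505.08306, 2025.

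[9] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," JMLR, 2010.

[10] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," STOC, 2020.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," Journal of Complexity, 1994.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," NeurIPS, 2019.

[13] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," NeurIPS, 2020.

[14] D. Nagaraj, P. Jain, and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," ICML, 2019.
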